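\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exchangeable Weights for a Simple Analysis of\\ One Permutation Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One permutation hashing, due to Li, Owen, and Zhang, estimates the resemblance $R$ of two sets from one random permutation whose range is cut into $k$ bins. Their main theorem says that the fraction of matches among the occupied bins is unbiased, and gives its exact variance. This fraction has a random denominator, and the existing arguments deal with it by conditioning.\\

\noindent We give a proof with \textbf{no conditioning}. The denominator is absorbed into weights on the elements. These weights are exchangeable and sum to one, and the mean and variance follow in a few lines. We compute no match probability and quote no formula from sampling theory. Two further lines show that the exact variance is at most $R(1-R)/k$, the variance with $k$ permutations. The original paper proved this comparison for an approximation of the variance.
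\end{abstract}

\section{Introduction}

Minwise hashing~\cite{Broder97,BCFM98} compresses large sets into short sketches from which their similarities can be estimated. One permutation hashing~\cite{LOZ12} produces a sketch of $k$ values with one permutation instead of $k$. Its theoretical basis is the mean and variance formula of \cite[Lemma~6]{LOZ12}, which we call the main theorem. The purpose of this paper is to simplify the proof of that theorem.

\subsection{Minwise Hashing}

For two sets $S_1,S_2\subseteq\Omega=\{0,1,\dots,D-1\}$, write
\begin{align}\notag
U=S_1\cup S_2,\qquad A=S_1\cap S_2,\qquad f=|U|,\qquad a=|A|,\qquad R=a/f.
\end{align}
Under a uniformly random permutation $\pi$ of $\Omega$, the minima of $\pi(S_1)$ and $\pi(S_2)$ agree with probability $R$. The frequency of agreement over $k$ independent permutations therefore has mean $R$ and variance $R(1-R)/k$.

\subsection{One Permutation Hashing and Its Random Denominator}

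Let $k$ divide $D$, cut $\Omega$ into $k$ intervals (bins) of length $D/k$, and draw a single uniform permutation $\pi$. A bin is {\em occupied} if it meets $\pi(U)$, and {\em empty} otherwise. It is {\em matched} if it meets both $\pi(S_1)$ and $\pi(S_2)$ and their minima within the bin agree. Let $N_{emp}$ and $N_{mat}$ count the empty and the matched bins. The estimator of~\cite{LOZ12} is
\begin{align}\notag
\hat R_{mat}=\frac{N_{mat}}{M},\qquad\text{where } M=k-N_{emp}.
\end{align}
Both $N_{mat}$ and $M$ are random, and in general they are dependent.

\subsection{Our Proposal: Weights on the Elements}

We sum over the elements of $U$ instead of over the bins. In each occupied bin, call the element of $U$ that lands first the {\em leader}. Give weight $1/M$ to each leader and weight $0$ to the rest of $U$. Then $\hat R_{mat}$ is the total weight of $A$, as Figure~\ref{fig_weights} illustrates.

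\begin{figure}[h!]
\begin{center}
\begin{tabular}{l|ccc|ccc|ccc|ccc}
Position   &0&1&2&3&4&5&6&7&8&9&10&11\\\hline
$\pi(S_1)$ &0&1&1&0&1&0&0&0&0&1&0&0\\
$\pi(S_2)$ &0&1&0&1&1&0&0&0&0&1&0&1\\\hline
Weight     & &$1/3$&0&$1/3$&0& & & & &$1/3$& &0
\end{tabular}
\end{center}
\caption{An example with $D=12$, $k=4$, and $M=3$. The leaders land at $1,3,9$, and the first and last bins are matched. The common elements land at $1,4,9$ and carry weight $2/3=\hat R_{mat}$.}\label{fig_weights}
\end{figure}

The weights sum to one and treat all elements alike, so each has mean $1/f$. Moreover, any weight gained by $A$ is lost by $U\setminus A$. The variance is thus proportional to the number $a(f-a)$ of pairs with one element on each side, and the case of a single element fixes the constant. Appendix~\ref{app_main} gives the complete proof, which uses no other result of this paper.

\subsection{Summary of the Advantages of the Weight Argument}

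\begin{itemize}
\item The estimator is a sum with a fixed number of terms, so we never condition on $M$.
\item No probability is evaluated. The only fact used about the distribution of $\pi$ is that swapping two elements of $U$ preserves it.
\item No symmetry among the bins is used. The same proof covers bins of unequal or random lengths, chosen independently of $\pi$.
\item The accompanying results also have short proofs. These include the comparison with $k$ permutations, an explicit value for $E(1/M)$, and the moments of $N_{mat}$.
\end{itemize}

\subsection{Related Work}

The original proof \cite[Appendix~F]{LOZ12} conditions on $M=m$. It uses the probabilities $m/k$ and $\binom m2/\binom k2$ that one or two given bins are occupied, and the probabilities $R$ and $R\frac{a-1}{f-1}$ that one or two occupied bins are matched. It assembles the conditional moments from these and then averages over $m$. The same method is used for densified versions of the scheme in~\cite{SL14,LL21}. Recently, Kang, Hood, and Wong~\cite{KHW26} simplified the analysis of circulant minwise hashing, which is a different scheme.

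The shortest earlier route we know starts from the observation that the leaders are a sample without replacement from $U$. This appears as intuition in~\cite{LOZ12}, and Dahlgaard, Knudsen, Rotenberg, and Thorup~\cite{DKRT15} use it for concentration bounds. To obtain the main theorem from it, one (i) shows by symmetry that, given $M=m$, the leaders form a uniform $m$-subset; (ii) derives or quotes the hypergeometric mean and variance; and (iii) applies the law of total variance. Step (ii) is itself the desired formula for constant $M$. Our proof keeps the symmetry behind (i) and then does only as much algebra as a short derivation of (ii). The conditional distribution and step (iii) are not needed.

The algebraic device is classical. Finding a common covariance from the fact that a total is constant is a textbook derivation of the finite population correction (e.g.,~\cite{Pitman93}), where it is applied to the successive draws of a sample of fixed size. Random weights on elements are standard in subset-sum estimation (e.g.,~\cite{CK08}), and our identity (\ref{eqn_key}) is a special case of the formula of Szegedy and Thorup~\cite{ST07} for the average variance over subsets of a given size. Our contribution is to apply this device to the normalized leader weights, which removes the random denominator from the problem.

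For independent uniform assignments to bins, $E(1/M)$ was studied long ago in survey sampling. In that setting (Sec.~\ref{sec_variable}), our upper bound on it is equivalent to the theorem of Raj and Khamis~\cite{RK58} that averaging over distinct units does not increase the variance, and our formula for it is the known one of~\cite{Pathak61,KS70}. We have not seen the fixed-length versions, Lemmas~\ref{lem_compare} and~\ref{lem_inverse}, stated elsewhere. None of the cited results is used in our proofs.

\section{Theoretical Analysis of the Fixed-Length Scheme}\label{sec_fixed}

We assume $f\geq2$, as the variance formula of~\cite{LOZ12} requires. (If $f=1$, then $\hat R_{mat}=R$ for every $\pi$.) Note that $M\geq1$ always.

\subsection{Expectation and Variance of the Estimator}

The first lemma is the main theorem, with all three of its original assertions.

\begin{lemma}[Li, Owen, and Zhang]\label{lem_main}
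\begin{align}\label{eqn_mean}
&E\left(\hat R_{mat}\right)=R,\\\label{eqn_var}
&Var\left(\hat R_{mat}\right)=R(1-R)\left(E\left(\frac1M\right)\left(1+\frac1{f-1}\right)-\frac1{f-1}\right),\\\label{eqn_jensen}
&E\left(\frac1M\right)=\sum_{j=0}^{k-1}\frac{\mathbf{Pr}(N_{emp}=j)}{k-j}\geq\frac1{k-E(N_{emp})}.
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_main}. $\Box$
\end{lemma}

The remaining lemmas supplement this one and play no part in its proof.

\subsection{One Permutation versus $k$ Permutations}

Let $p$ be the probability that two given distinct elements land in the same bin. Once the first is placed, $D/k-1$ of the other $D-1$ positions lie in its bin, so
\begin{align}\notag
p=\frac{D/k-1}{D-1}=\frac1k\cdot\frac{D-k}{D-1}.
\end{align}

\begin{lemma}\label{lem_compare}
\begin{align}\label{eqn_compare}
Var\left(\hat R_{mat}\right)\leq R(1-R)\,p\leq\frac{R(1-R)}k.
\end{align}
The first inequality is an equality when $f=2$ or $f=D$.

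\noindent\textbf{Proof:}\ See Appendix~\ref{app_compare}. $\Box$
\end{lemma}

For $k\geq2$ and $0<R<1$, one permutation thus gives a strictly smaller variance than $k$ permutations, even if most bins are empty.\\

\noindent\textbf{Remark:}\ The comparison in \cite[Lemma~7]{LOZ12} is made after replacing $E(1/M)$ by $1/E(M)$ and then approximating $E(M)$. By (\ref{eqn_jensen}), the first replacement can only decrease the value, so that lemma does not by itself bound the true variance. We recover it in Sec.~\ref{sec_variable}.

\subsection{Expected Reciprocal of the Number of Occupied Bins}

In~\cite{LOZ12}, each probability in (\ref{eqn_jensen}) is found by inclusion--exclusion, which makes $E(1/M)$ an alternating double sum. A single sum of nonnegative terms suffices. For $0\leq j\leq k$, let $q_j$ be the probability that $\pi(U)$ lies within $j$ given bins. Since $\pi(U)$ is a uniform $f$-subset of $\Omega$,
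\begin{align}\notag
q_j=\binom{jD/k}{f}\Big/\binom Df,
\end{align}
which is zero when $jD/k<f$.

\begin{lemma}\label{lem_inverse}
\begin{align}\label{eqn_inverse}
E\left(\frac1M\right)=\sum_{j=1}^k\frac{q_j}j.
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_inverse}. $\Box$
\end{lemma}

Together, (\ref{eqn_var}) and (\ref{eqn_inverse}) give the variance explicitly in terms of $D,k,f,a$. For example, if $D=6$, $k=2$, and $f=3$, then $E(1/M)=\frac1{20}+\frac12$ and the variance is $0.325\,R(1-R)$. The bound of Lemma~\ref{lem_compare} is $0.4\,R(1-R)$, and two independent permutations give $0.5\,R(1-R)$.

\subsection{Moments of the Number of Matched Bins}

Centered weights give the moments computed in \cite[Appendices~D and~E]{LOZ12}, in a form that makes the sign of the covariance immediate.

\begin{lemma}\label{lem_moments}
\begin{align}\label{eqn_Nmean}
&E(N_{mat})=R\,E(M),\\\label{eqn_Ncov}
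&Cov(N_{mat},N_{emp})=-R\,Var(N_{emp})\leq0,\\\label{eqn_Nvar}
&Var(N_{mat})=R^2\,Var(N_{emp})+R(1-R)\,\frac{E\left(M(f-M)\right)}{f-1}.
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_moments}. $\Box$
\end{lemma}

The right-hand sides involve only two moments of $N_{emp}$. For $k\geq2$, counting empty bins and ordered pairs of empty bins gives $E(N_{emp})=kq_{k-1}$ and $E(N_{emp}(N_{emp}-1))=k(k-1)q_{k-2}$.

\section{The Variable-Length Scheme}\label{sec_variable}

Li, Owen, and Zhang also consider bins whose lengths are multinomial with parameters $(D;\frac1k,\dots,\frac1k)$, independently of $\pi$. Only the values of $p$ and $q_j$ change.

\begin{lemma}\label{lem_variable}
In the variable-length scheme, (\ref{eqn_mean})--(\ref{eqn_Nvar}) hold with $p=1/k$ and $q_j=(j/k)^f$. Moreover,
\begin{align}\label{eqn_g}
g(f;k):=\frac1{1-\left(1-\frac1k\right)^f}\cdot\frac f{f-1}-\frac k{f-1}\ \leq\ k\,\frac{fE(1/M)-1}{f-1}\ \leq\ 1.
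\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_variable}. $\Box$
\end{lemma}

The inequality $g(f;k)\leq1$ is \cite[Lemma~7]{LOZ12}. For $0<R<1$, the middle term of (\ref{eqn_g}) is the exact ratio of the variance of this scheme to the $k$-permutation variance.

\section{Conclusion}

The one permutation estimator is the total weight of the intersection under exchangeable weights that sum to one. This determines its mean, and it determines its variance once we note that the squared weights sum to $1/M$. The main theorem of Li, Owen, and Zhang follows at full strength, and the Cauchy--Schwarz inequality then gives the exact comparison with $k$ permutations.

\appendix

\section{Proof of Lemma~\ref{lem_main}}\label{app_main}

For $x\in U$, let $w_x=1/M$ if $x$ is a leader, i.e., if $\pi(x)$ is the smallest point of $\pi(U)$ in its bin, and let $w_x=0$ otherwise. There are $M$ leaders, and an occupied bin is matched exactly when its leader belongs to both sets. Hence
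\begin{align}\label{eqn_weights}
\hat R_{mat}=\sum_{x\in A}w_x,\qquad \sum_{x\in U}w_x=1,\qquad \sum_{x\in U}w_x^2=\frac1M.
\end{align}

Swapping the values of $\pi$ at two elements of $U$ keeps $\pi$ uniform. It leaves $\pi(U)$ unchanged, so its only effect on the weights is to swap those two. The weights are therefore exchangeable. By (\ref{eqn_weights}), each has mean $1/f$ and variance $v=E(1/M)/f-1/f^2$. In particular $E(\hat R_{mat})=a/f$, which is (\ref{eqn_mean}).

Let $c$ be the common covariance of two distinct weights. Since the total weight is constant,
\begin{align}\notag
Var\Big(\sum_{x\in A}w_x\Big)=-Cov\Big(\sum_{x\in A}w_x,\ \sum_{y\in U\setminus A}w_y\Big)=-a(f-a)\,c.
\end{align}
With a single element in place of $A$, the same equation reads $v=-(f-1)c$. Thus
\begin{align}\label{eqn_key}
Var\Big(\sum_{x\in A}w_x\Big)=\frac{a(f-a)}{f-1}\,v=R(1-R)\,\frac{f^2v}{f-1},
\end{align}
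which is (\ref{eqn_var}) because $f^2v=fE(1/M)-1$. Finally, (\ref{eqn_jensen}) is the definition of $E(1/M)$ followed by Jensen's inequality. $\Box$

\section{Proof of Lemma~\ref{lem_compare}}\label{app_compare}

Let $n_j$ be the number of points of $\pi(U)$ in bin $j$. Exactly $M$ of the $n_j$ are nonzero and they sum to $f$, so $f^2/M\leq\sum_jn_j^2$ by Cauchy--Schwarz. The last sum counts the ordered pairs in $U\times U$ that share a bin, so its expectation is $f+f(f-1)p$. Therefore
\begin{align}\label{eqn_cs}
\frac{fE(1/M)-1}{f-1}\leq p,
\end{align}
and (\ref{eqn_compare}) follows from (\ref{eqn_var}) and $p\leq1/k$. If $f=2$ or $f=D$, the nonzero $n_j$ are always equal, so Cauchy--Schwarz holds with equality. $\Box$

\section{Proof of Lemma~\ref{lem_inverse}}\label{app_inverse}

This time we put weights on the bins. Let $u_i=1/M$ if bin $i$ is occupied and $u_i=0$ otherwise. Let $F_j$ be the indicator that $\pi(U)$ lies within the first $j$ bins. Then
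\begin{align}\notag
u_1F_j+\dots+u_jF_j=F_j.
\end{align}
The counts $n_1,\dots,n_k$ are exchangeable, and permuting the first $j$ of them changes neither $M$ nor $F_j$. The $j$ terms on the left thus have the same expectation, and $E(u_jF_j)=q_j/j$.

Now $u_jF_j$ equals $1/M$ if $j$ is the last occupied bin, and $0$ otherwise. Hence $1/M=\sum_{j=1}^ku_jF_j$, and taking expectations gives (\ref{eqn_inverse}). $\Box$

\section{Proof of Lemma~\ref{lem_moments}}\label{app_moments}

Let $z_x=M(w_x-1/f)$ and $Z=\sum_{x\in A}z_x$. By (\ref{eqn_weights}),
\begin{align}\notag
N_{mat}=RM+Z,\qquad \sum_{x\in U}z_x=0,\qquad \sum_{x\in U}z_x^2=\frac{M(f-M)}f.
\end{align}
The swaps in Appendix~\ref{app_main} preserve $M$. So the $z_x$ are exchangeable, and neither $E(z_x)$ nor $E(Mz_x)$ depends on $x$. Both expectations vanish because the $z_x$ sum to zero. Thus $E(Z)=0$ and $Cov(Z,M)=0$. Since $M=k-N_{emp}$, this gives (\ref{eqn_Nmean}), (\ref{eqn_Ncov}), and
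\begin{align}\notag
Var(N_{mat})=R^2\,Var(N_{emp})+Var(Z).
\end{align}
The derivation of (\ref{eqn_key}) used only exchangeability and a constant total. It therefore applies to the $z_x$, now with $f^2v=E(M(f-M))$, and (\ref{eqn_Nvar}) follows. $\Box$

\section{Proof of Lemma~\ref{lem_variable}}\label{app_variable}

The bins are independent of $\pi$, so a swap preserves their joint distribution with $\pi$. Appendices~\ref{app_main} and~\ref{app_moments} thus apply unchanged.

A given assignment of the $D$ elements to the bins, with $L_j$ elements in bin $j$, has probability
\begin{align}\notag
\frac{D!}{L_1!\cdots L_k!}\,k^{-D}\times\frac{L_1!\cdots L_k!}{D!}=k^{-D}.
\end{align}
The elements therefore fall into the bins independently and uniformly. It follows that $p=1/k$, that $q_j=(j/k)^f$, and that the counts $n_j$ are exchangeable. The proofs of (\ref{eqn_compare}), (\ref{eqn_inverse}), and (\ref{eqn_cs}) need nothing more.

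Finally, $E(M)=k(1-q_{k-1})=k\left(1-(1-1/k)^f\right)$, so
\begin{align}\notag
g(f;k)=k\,\frac{f/E(M)-1}{f-1}.
\end{align}
The two inequalities in (\ref{eqn_g}) now follow from (\ref{eqn_jensen}) and (\ref{eqn_cs}), respectively. $\Box$

\end{document}
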